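# Surrogate-Powered Inference in Nearly Linear Dimension: Complex Steps and Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Validated labels are expensive, so validation studies often fit models that are large relative to the number $n$ of labels. The SPI+ theorem of Chen et al. (2025) gives oracle efficiency with many surrogates. It requires the target dimension $p$, the dimension $d$ of each surrogate model, and the sparsity of the weighting matrix all to be $o(\sqrt n)$. We construct a one-pass estimator that attains the same oracle expansion without these square-root restrictions. For possibly misspecified logistic regression, it allows $p=o(n/\log^2 n)$ and $K_*(d+\log K)=o(n)$, where $K_*$ of the $K$ surrogates are relevant. The regression coefficients need not be sparse. For estimating functions with $\nu$ derivatives, it allows $p=o(n^{1-1/\nu})$, and we prove that this range cannot be enlarged. The main device is stochastic approximation with step sizes multiplied at random by $1\pm\sqrt{-1}$, which turns the dimension-dependent bias into a martingale. The no-harm property holds without sparsity and persists under adaptive labeling.

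## 1 Introduction

Studies based on chart review or expert annotation can validate only some of their outcomes. Surrogate outcomes recorded for every subject reduce the variance of such studies, but variance is not the only difficulty. An estimating equation with $p$ parameters, solved with $n$ labels, can have bias of order $p/n$ in a single coefficient. This is as large as the standard error once $p$ reaches $\sqrt n$.

Chen et al. (2025) introduced surrogate-powered inference (SPI). They fit a $d$-dimensional model to each of $K$ surrogates and correct the label-only estimator through a $p\times q$ weighting matrix, where $q=dK$. Their Theorem 3 states that a regularized version, SPI+, is asymptotically equivalent to the oracle that knows the optimal matrix $\Gamma_0$. It requires $\Gamma_0$ to have few nonzero entries ($s_*$) or few nonzero columns ($q_*$). They leave open the extension to larger $p$ and $d$ with no-harm integration and adaptive labeling.

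A better estimate of $\Gamma_0$ cannot settle this question, because the oracle itself can carry the bias of order $p/n$. We therefore replace the label-only estimator by a *complex-step* estimator, which is asymptotically linear in nearly linear dimension. Adding a regularized augmentation gives C-SPI+, and adding adaptive labeling gives C-SPI++. The table compares the growth conditions. Here $K_*\le q_*\le s_*$ is the number of surrogates that the oracle uses.

| | Chen et al. (2025) | This paper |
|---|---|---|
| Estimating function with $\nu$ derivatives | $p=o(\sqrt n)$ | $p=o(n^{1-1/\nu})$, which is sharp |
| Logistic regression | $p=o(\sqrt n)$ | $p=o(n/\log^2 n)$ |
| Linear and Poisson regression | $p=o(\sqrt n)$ | $p=o(n/\log^{4/3} n)$ |
| Surrogates | $d=o(\sqrt n)$, and either $s_*^2\log(pq)=o(n)$ or $pq_*^2(p\vee\log q)=o(n)$ | $K_*(d+\log K)=o(n)$ |
| No harm | sparse or weakly sparse $\Gamma_0$ | every $\Gamma_0$ |

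Chen et al. do not list their regularity conditions. Ours are Conditions 1 and 3 below.

### 1.1 Related Work and Methodological Contributions

Classical normality results for general $m$-estimators require roughly $p^2\ll n$ (He and Shao, 2000). Lin et al. (2024) showed that the jackknife extends this to $p\ll n^{2/3}$, up to logarithms. That is the largest range we know of for misspecified nonlinear regression with a general design. Theorem 1 improves it even when every subject is labeled.

Larger dimensions have been reached under special structure. For least squares, Agrawalla et al. (2025) obtain $n\gtrsim p^{1+\delta}$ by stochastic gradient descent, and Chang and Kuchibhotla (2026) obtain $p\log^2 n=o(n)$ by debiasing. Sur and Candès (2019) treat $p\asymp n$ in a correctly specified logistic model with Gaussian covariates. High-dimensional semi-supervised methods rely on sparse regression (Hou et al., 2023; Deng et al., 2024; Ying et al., 2026).

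The threshold $n^{1-1/\nu}$ is known for smooth functionals of a Gaussian mean (Nemirovski, 2000; Koltchinskii and Zhilova, 2021), and our lower bound adapts that construction. The general upper bounds of Koltchinskii and Li (2023) need a base estimator that is accurate in the norm in which the functional is smooth. This is an obstacle in regression, where one subject contributes a tensor of norm about $p^{(j+1)/2}/n$ to the $j$th derivative of the sample score. Our argument never estimates these tensors.

Imaginary noise has been used to remove measurement-error bias (Stefanski, 1989), and complex time steps are used in numerical integration (Castella et al., 2009). Real random multipliers on stochastic gradient steps give a bootstrap (Fang et al., 2018). Our contribution is to show that complex multipliers remove the dimension-dependent bias of averaged stochastic approximation (Polyak and Juditsky, 1992). The proof uses a telescoping argument in the style of Talay and Tubaro (1990).

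The augmentation step builds on established ideas. Its form goes back to Robins et al. (1994) and Chen and Chen (2000). Wager et al. (2016) showed that a consistent out-of-sample adjustment suffices when sampling probabilities are known. We learn the adjustment by online gradient descent (Zinkevich, 2003) and second-order multiplicative weights (Cesa-Bianchi et al., 2007), using an inequality from Catoni (2012). For adaptive labeling in fixed dimension, see Zrnic and Candès (2024) and Kluger and Bates (2026).

### 1.2 Organization of the Paper

Section 2 develops the complex-step estimator. Section 3 adds the surrogates and gives the main theorem and its converse. Section 4 treats adaptive labeling, and Section 5 discusses limitations. The Appendix contains all proofs.

## 2 Complex Steps: Label-Only Inference in High Dimension

### 2.1 Problem Setup

The full dataset $\mathcal F$ consists of $N$ independent copies of $Z=(x,s,y)$, where $s=(s^{(1)},\dots,s^{(K)})$. The label $y$ is observed when $R=1$, and $P(R=1\mid Z)=\rho(x,s)\ge\varepsilon$ is known. Thus $n$ and $N$ have the same order. Write
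$$W=R/\rho,\qquad w=(1-\rho)/\rho .$$
The parameter $\beta_0\in\mathbb R^p$ solves $E\,m(\beta_0;y,x)=0$. The target is $a^\top\beta_0$ for a given unit vector $a$.

All objects may depend on $N$, except the positive constants $\varepsilon,\mu,C_0$. We use $\|\cdot\|$ for Euclidean and operator norms, and $D^jm(\beta)[v^j]$ for the $j$th derivative in direction $v$.

**Condition 1.** There are an integer $\nu\ge2$, a number $A\ge1$, and a known compact convex set $\mathcal B\ni\beta_0$ near which $m$ is $\nu$ times continuously differentiable. For all $\beta\in\mathcal B$ and unit vectors $u,v\in\mathbb R^p$, with $J(\beta)=E\,Dm(\beta)$,
$$v^\top J(\beta)v\ge\mu,\qquad \big\|u^\top D^jm(\beta)[v^j]\big\|_{L_4}\le C_0\,j!\,A^{\max(j-1,0)}\quad(0\le j\le\nu). \tag{1}$$

With this sign convention, $m$ is the gradient of a loss or the negative of a score.

**Condition 2.** One of the following holds.

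(a) $\nu$ and $A$ are fixed, and $p=o(N^{1-1/\nu})$.

(b) $\nu=\lceil\log N\rceil$, $A=O(\sqrt{\log N})$, and $p\,(A\log N)^{4/3}=o(N)$.

Put $J=J(\beta_0)$ and $\psi=-a^\top J^{-1}m(\beta_0)$. Let $h^{(k)}=h(\theta_0^{(k)};s^{(k)},x)\in\mathbb R^d$ be the estimating function of the $k$th surrogate model at its population root. Stack these vectors into $\mathbf h\in\mathbb R^q$.

The influence function for $\theta^{(k)}$ is an invertible linear transformation of $h^{(k)}$. The influence functions of SPI estimators of $a^\top\beta_0$ (Chen et al., 2025, Lemma 1), and their variances, can therefore be written as
$$\phi_\gamma=W\psi-(W-1)\gamma^\top\mathbf h,\qquad \sigma^2(\gamma)=E\psi^2+E\{w(\psi-\gamma^\top\mathbf h)^2\},\qquad\gamma\in\mathbb R^q .$$
The label-only variance is $\sigma^2(0)$. The oracle corresponds to a minimizer $\gamma_0$ of $\sigma^2$, and $\sigma^2(\gamma_0)=a^\top\Sigma_{SPI^*}a$ in their notation.

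### 2.2 Method

Under Condition 2 we can choose $\kappa\to\infty$ so slowly that
$$\kappa\le\log N,\qquad \kappa^4p\,(A\log N)^{4/3}/N\to0,\qquad N(\kappa^2A^2p/N)^{\nu}\to0 . \tag{2}$$
Set aside two pilot batches of $N_0=\lfloor N/\kappa\rfloor$ subjects each. A subscript $t$ denotes evaluation at the $t$th subject of the batch in use, and $\Pi$ denotes Euclidean projection.

On the first batch, start anywhere in $\mathcal B$, run
$$\beta_{t+1}=\Pi_{\mathcal B}\{\beta_t-W_tm_t(\beta_t)/(\mu t)\}, \tag{3}$$
and call the final iterate $\tilde\beta$. The second batch is used in Section 3. Number the remaining subjects $t=1,\dots,T$, where $T=N-2N_0$.

Replace $m$ by its Taylor polynomial, which is defined for complex arguments:
$$\tilde m(b)=\sum_{j=0}^{\nu-1}\frac1{j!}D^jm(\tilde\beta)[(b-\tilde\beta)^j],\qquad b\in\mathbb C^p .$$
Let $\mathrm i=\sqrt{-1}$. Draw $\omega_1,\dots,\omega_T$ uniformly from $\{1+\mathrm i,\,1-\mathrm i\}$, independently of each other and of the data. With $\lambda=\kappa^2(\log N)/N$ and $b_1=\tilde\beta$, define
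$$b_{t+1}=b_t-\lambda\,\omega_tW_t\,\tilde m_t(b_t),\qquad \hat\beta_C=\frac1{T-N_0}\sum_{t=N_0+1}^{T}\operatorname{Re}b_t . \tag{4}$$

**Theorem 1.** *Under Conditions 1 and 2, for every sequence of unit vectors $a$,*
$$a^\top(\hat\beta_C-\beta_0)=\frac1N\sum_{\mathcal F}W\psi+o_p(N^{-1/2}).$$

The construction rests on three identities:
$$E\omega_t=1,\qquad E\omega_t^2=0,\qquad\operatorname{Re}\omega_t=1.$$
The first preserves the drift toward $\beta_0$. The second removes the bias. A step has squared length of order $\lambda^2p$, and with real steps the resulting second-order terms accumulate. In the expansion of a holomorphic function these terms carry the factor $\omega_t^2$, so they have mean zero. The third identity confines the added first-order noise to the imaginary part, which is discarded.

**Lemma 2.** *Let $m(\beta)=x\{g(x^\top\beta)-y\}$. Suppose that $\|v^\top x\|_{L_j}\le C\sqrt j$ for all unit $v$ and $j\ge1$, that $Exx^\top\succeq cI$ and $Ey^4\le C$, and that $\mathcal B$ is a centered ball of fixed radius containing $\beta_0$. Then Condition 1 holds for every $\nu$, with $\mu$ and $C_0$ independent of $\nu$. One may take $A=O(\sqrt\nu)$ for the logistic function $g$, and $A=O(1)$ for the identity and exponential functions.*

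The lemma does not require $E(y\mid x)=g(x^\top\beta_0)$. Together with Condition 2(b), it gives the regression entries of the table.

## 3 C-SPI+: Regularization with Oracle Efficiency

We first estimate $\psi$. On the second pilot batch, run the analogue of (3) on the ball $\{\|v\|\le1/\mu\}$, with $W_tDm_t(\tilde\beta)^\top v-a$ in place of $W_tm_t(\beta)$. Call the result $\tilde v$, and set $\tilde\psi=-\tilde v^\top m(\tilde\beta)$.

Let $\tilde{\mathbf h}$ be $\mathbf h$ evaluated at estimates $\tilde\theta^{(k)}$ computed from the pilot subjects. We regularize with the norm $\Omega(\gamma)=\sum_{k}\|\gamma^{(k)}\|$, whose groups are whole surrogates, and a radius $L\ge1$.

**Condition 3.** $L^2(d+\log K)=o(N)$, and the following hold with expectations taken over a new subject.

(a) With probability tending to one, for all $k$, all unit $u\in\mathbb R^d$, and all $\gamma$ with $\Omega(\gamma)\le L$,
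$$\|u^\top\tilde h^{(k)}\|_{L_4}\le C_0,\qquad E\{w(\gamma^\top\tilde{\mathbf h})^2(u^\top\tilde h^{(k)})^2\}\le C_0\big[1+E\{w(\gamma^\top\tilde{\mathbf h})^2\}\big].$$

(b) $L\max_k\sup_{\|u\|=1}\|u^\top(\tilde h^{(k)}-h^{(k)})\|_{L_2}=o_p(1)$.

Given the first inequality in (a), the second holds for a suitable constant in each of these cases:

- $L$ is bounded;
- the vectors $\tilde h^{(k)}$ are uniformly bounded;
- linear forms in $\tilde{\mathbf h}$ have comparable $L_4$ and $L_2$ norms, and $\rho\le1-\varepsilon$.

Part (b) holds for slowly growing $\kappa$ if each $u^\top h$ is uniformly Lipschitz in $\theta$ in $L_2$ and the pilots have the usual rate $\max_k\|\tilde\theta^{(k)}-\theta^{(k)}_0\|^2=O_p\{(d+\log K)/N_0\}$.

The weights are learned in the same pass as (4). Start with $u_1^{(k)}=0\in\mathbb R^d$ and $\pi_{1k}=1/K$. Let $\alpha_1=(Nd)^{-1/2}$ and $\alpha_2=\{\log(eK)/N\}^{1/2}$. For $t=1,\dots,T$, compute
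$$\gamma_t^{(k)}=L\pi_{tk}u_t^{(k)},\qquad G_t=W_tw_t(\tilde\psi_t-\gamma_t^\top\tilde{\mathbf h}_t)\tilde{\mathbf h}_t,\qquad \ell_{tk}=u_t^{(k)\top}G_t^{(k)},$$
$$u_{t+1}^{(k)}=\Pi_{\{\|u\|\le1\}}\big(u_t^{(k)}+\alpha_1G_t^{(k)}\big),\qquad \pi_{t+1,k}\propto\pi_{tk}\big(1+\alpha_2\ell_{tk}+\alpha_2^2\ell_{tk}^2/2\big),$$
where the $\pi_{t+1,k}$ sum to one. The C-SPI+ estimator and its variance estimate are
$$\hat\tau=a^\top\hat\beta_C-\frac1T\sum_{t=1}^T(W_t-1)\gamma_t^\top\tilde{\mathbf h}_t,\qquad \hat\sigma^2=\frac1T\sum_{t=1}^T\{W_t\tilde\psi_t-(W_t-1)\gamma_t^\top\tilde{\mathbf h}_t\}^2 .$$
A label enters these formulas only when $W_t\neq0$.

**Theorem 3.** *Assume Conditions 1–3, and let $\gamma_L$ minimize $\sigma^2(\gamma)$ subject to $\Omega(\gamma)\le L$. Then*
$$\hat\tau-a^\top\beta_0=\frac1N\sum_{\mathcal F}\phi_{\gamma_L}+o_p(N^{-1/2}). \tag{5}$$
*Moreover:*

*(a) No harm: $\sigma^2(\gamma_L)\le\sigma^2(0)$, whatever $\Gamma_0$ is.*

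*(b) Oracle efficiency: if $\Omega(\gamma_0)\le L$, then (5) holds with the oracle influence function $\phi_{\gamma_0}$, whose variance is $a^\top\Sigma_{SPI^*}a$.*

*(c) Inference: if $E\psi^2\ge1/C_0$ and $\|\gamma_L^\top\mathbf h\|_{L_4}\le C_0$, then*
$$\hat\sigma^2-\sigma^2(\gamma_L)\to_p0,\qquad \sqrt N(\hat\tau-a^\top\beta_0)/\hat\sigma\to_dN(0,1).$$

Under (b), $\hat\tau$ is asymptotically equivalent to the oracle SPI estimator whenever the latter admits its own first-order expansion. The expansions hold jointly for any fixed number of contrasts.

To compare sparsity requirements, suppose that $\gamma_0$ has $K_*$ nonzero blocks and bounded Euclidean norm. The norm is bounded, for example, if the $w$-weighted Gram matrix of these blocks has eigenvalues bounded below. We may then take $L\asymp\sqrt{K_*}$, and the growth requirement becomes
$$K_*(d+\log K)=o(N).$$
Since $K_*\le q_*\le s_*$, either sparsity condition of Chen et al., together with their assumption $d=o(\sqrt n)$, implies this one.

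*Remark 1.* Suppose that the label and a fixed number of binary surrogates are fitted by logistic regressions satisfying Lemma 2, so that $p=d$. Assume also that $E(w\mathbf h\mathbf h^\top)\succeq cI$. Take $L$ to be a large constant, and compute each $\tilde\theta^{(k)}$ by (3). Lemma 2 and Section A.1 then verify Condition 3, and Theorem 3(b) applies for $p=o(n/\log^2n)$. When $\Gamma_0$ is dense, both sparsity conditions of Chen et al. force $p=o(n^{1/4})$ in this example.

The next result shows that Condition 2(a) is sharp, and that Condition 2(b) is sharp up to its logarithmic factor.

**Theorem 4.** *Let $\rho$ be constant, let $p\le N$, and let $c>0$ be fixed. Suppose that either*

*(a) $\nu\ge2$ is fixed and $p\ge cN^{1-1/\nu}$, or*

*(b) $\nu\geq 2$ is arbitrary and $p\ge cN$.*

*Then there are estimating functions, contrasts, and finite families $\mathcal P_N$ of laws satisfying Conditions 1 and 3 with $A=1$ and $\Gamma_0=0$, such that no estimator satisfies (5) along every sequence $P_N\in\mathcal P_N$.*

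## 4 C-SPI++: Adaptivity in High Dimension

Both recursions visit each subject once, so the labeling rule can change during the pass. Label the pilot batches with a fixed rule. Then label subject $t$ with probability $\rho_t(x_t,s_t)$, where the function $\rho_t$ is chosen from the data on earlier subjects. For instance, the rule may be refitted after each wave of new subjects. C-SPI++ is the estimator of Section 3 with $\rho_t$ in place of $\rho$. Unlike the scheme of Chen et al., this design offers each subject for labeling only once.

**Theorem 5.** *Suppose that $\varepsilon\le\rho_t\le1-\varepsilon$, and that a nonrandom rule $\rho$ with the same bounds satisfies*
$$\frac1T\sum_{t=1}^TE\,|\rho_t(x_t,s_t)-\rho(x_t,s_t)|\to0 .$$
*If Conditions 1–3 and the assumptions of Theorem 3(c) hold for $\rho$, then the conclusions of Theorem 3(c) hold for C-SPI++.*

The asymptotic variance is therefore at most the label-only variance under the limiting rule. It equals the oracle variance under that rule when $\Omega(\gamma_0)\le L$. The rules may converge arbitrarily slowly.

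## 5 Discussion

For smooth estimating equations, the oracle SPI variance remains attainable far beyond $p\asymp\sqrt n$. Complex steps remove the bias of the target estimator, and sequential learning removes the bias from estimating the weights. For the models of Lemma 2, the main pass takes $O\{N(p+q+\nu^2)\}$ operations and inverts no matrix.

Several questions remain. We do not know whether the logarithmic factor in Condition 2(b) is necessary. Theorem 4 concerns the class in Condition 1, not each model in it. That condition requires a positive definite mean Jacobian and excludes nonsmooth equations such as quantile regression. Finally, the results are asymptotic and we report no numerical study. The pilot and burn-in stages may be costly when there are only a few hundred labels.

## A Proofs

Throughout, $C$ denotes constants independent of $N$, and $N$ is large. We write $E_t$ for expectation given everything before subject $t$.

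### A.1 Pilot Estimates

The argument is standard (Nemirovski et al., 2009). By (1), for $\beta\in\mathcal B$,
$$E\|Wm(\beta)\|^2\le Cp,\qquad(\beta-\beta_0)^\top Em(\beta)\ge\mu\|\beta-\beta_0\|^2.$$
Projection does not increase distance to $\beta_0$. Hence the mean squared error $e_t$ of (3) satisfies $e_{t+1}\le(1-2/t)e_t+Cp/t^2$, and induction gives $e_{t+1}\le Cp/t$. Thus
$$\delta:=\|\tilde\beta-\beta_0\|=O_p\big(\sqrt{\kappa p/N}\big).$$

The same argument gives $\|\tilde v-J(\tilde\beta)^{-\top}a\|=O_p(\sqrt{\kappa p/N})$. Polarizing (1) with $j=2$ gives $\|J(\tilde\beta)-J\|\le CA\delta=o_p(1)$. Using (1) with $j=0,1$, we conclude that
$$\|\tilde\psi\|_{L_4}\le C,\qquad\|\tilde\psi-\psi\|_{L_2}=o_p(1). \tag{6}$$

### A.2 Proof of Theorem 1

Condition on pilots with $\delta\le\kappa\sqrt{p/N}$. This event has probability tending to one, and all bounds below are uniform on it. Put $r=1/(\kappa A)$. Since $A^2\log N\le C(A\log N)^{4/3}$, (2) gives
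$$\frac{\delta}{r}\to0,\qquad\frac{\lambda p}{r^2}\to0,\qquad\frac{\sqrt N\lambda}{r}\to0,\qquad \sqrt N A^2\lambda^2p^{3/2}\to0,\qquad\frac{\lambda N_0}{\log N}\to\infty. \tag{7}$$
Define
$$z_t=b_t-\beta_0,\qquad\xi_t=W_t\tilde m_t(b_t),\qquad\zeta=E\tilde m(\beta_0),\qquad F(z)=E\tilde m(\beta_0+z)-\zeta .$$
Then $z_{t+1}=z_t-\lambda\omega_t\xi_t$ and $E_t(\omega_t\xi_t)=F(z_t)+\zeta$. Taylor's theorem, (1) and (2) give
$$\|\zeta\|\le C_0A^{\nu-1}\delta^\nu=o(N^{-1/2}). \tag{8}$$

**Step 1: bounds at complex arguments.** Let $P$ be a homogeneous polynomial of degree $j\ge1$, and let $v=v_1+\mathrm iv_2$ with $v_1,v_2$ real. Comparing Fourier coefficients gives
$$P(v)=\frac{2^j}{2\pi}\int_0^{2\pi}e^{\mathrm ij\alpha}P(v_1\cos\alpha+v_2\sin\alpha)\,d\alpha .$$
Also $\|v_1\cos\alpha+v_2\sin\alpha\|\le\|v\|$. The moment bound in (1) therefore holds for complex unit vectors $u,v$, with an extra factor $2^{j+1}$.

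Summing the resulting geometric series shows that, for $\|z\|\le r$ and complex unit $u$,
$$\|u^\top\{\tilde m(\beta_0+z)-m(\beta_0)\}\|_{L_4}\le Cr,\qquad\|u^\top\tilde m(\beta_0+z)\|_{L_4}\le C,\qquad E\|\tilde m(\beta_0+z)\|^4\le Cp^2 . \tag{9}$$
The last bound follows by applying the second to each coordinate.

Similarly, the terms of degree at least two in $E\tilde m(\tilde\beta+v)$ have total norm at most $CA\|v\|^2$ when $A\|v\|\le1/4$. Cauchy's estimate and the bound on $J(\tilde\beta)-J$ give
$$\|DF(z)-J\|\le CA(\|z\|+\delta)\qquad\text{if }A(\|z\|+\delta)\le1/8 . \tag{10}$$
Hence there is a constant $c_1>0$ such that $\|F(z)-Jz\|\le\mu\|z\|/2$ whenever $\|z\|\le c_1/A$.

Since $J$ is real, $\operatorname{Re}(\bar z^\top Jz)\ge\mu\|z\|^2$. Put $\Psi(z)=z-\lambda F(z)$. On the ball $\|z\|\le c_1/A$ we obtain
$$\operatorname{Re}\{\bar z^\top F(z)\}\ge\tfrac\mu2\|z\|^2,\qquad\|F(z)\|\le C\|z\|,\qquad\|\Psi(z)\|\le(1-\mu\lambda/4)\|z\| . \tag{11}$$

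**Step 2: the iterates stay within distance $r$.** Let $t_*$ be the first $t$ with $\|z_t\|>r$. For $t<t_*$, (9) and (11) give
$$\begin{aligned}\|z_{t+1}\|^2&=\|z_t\|^2-2\lambda\operatorname{Re}(\omega_t\bar z_t^\top\xi_t)+2\lambda^2\|\xi_t\|^2\\&\le(1-\mu\lambda)\|z_t\|^2+2\lambda r\|\zeta\|+C\lambda^2p+\Delta_t,\end{aligned}$$
where $\Delta_t=\mathbf 1\{t<t_*\}(\|z_{t+1}\|^2-E_t\|z_{t+1}\|^2)$. By (9) and (7),
$$E_t\Delta_t^2\le C(\lambda^2r^2+\lambda^4p^2)\le C\lambda^2r^2.$$
Doob's inequality yields
$$\Delta^*:=\max_{t\le T}\Big|\sum_{l\le t}\Delta_l\Big|=O_p(\sqrt N\lambda r)=o_p(r^2).$$
Iterating the recursion and summing by parts, we find that for all $t\le\min(t_*,T+1)$,
$$\|z_t\|^2\le\delta^2+C(r\|\zeta\|+\lambda p)+2\Delta^*=o_p(r^2).$$
Thus $P(t_*\le T+1)\to0$. We work on the complementary event. In moment calculations, each summand is understood to be multiplied by the predictable indicator $\mathbf 1\{t<t_*\}$.

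**Step 3: a telescoping identity.** Let $\Psi^l$ be the $l$th iterate of $\Psi$. Define the polynomials
$$f_t(z)=\lambda\sum_{l=\max(t,N_0+1)}^{T}a^\top\Psi^{l-t}(z),\qquad f_{T+1}=0 .$$
By (11), $|f_t(z)|\le4\|z\|/\mu$ for $\|z\|\le c_1/A$. Since $Ar\to0$, Cauchy's estimates and polarization give
$$\|D^jf_t(z)\|\le CA^{j-1}\qquad(\|z\|\le r,\ j=1,2,3). \tag{12}$$
The definition also gives $f_t(z)=\lambda\mathbf 1\{t>N_0\}a^\top z+f_{t+1}(\Psi(z))$. Consequently,
$$\lambda\sum_{t=N_0+1}^Ta^\top z_t=f_1(z_1)+\sum_{t=1}^T\{f_{t+1}(z_{t+1})-f_{t+1}(\Psi(z_t))\}.$$
The points $z_t$, $z_{t+1}$ and $\Psi(z_t)$ lie in the ball of radius $r$. Expand both terms in braces about $z_t$. Because $D^2f_{t+1}$ is complex bilinear, we get
$$\begin{aligned}\sum_{t=N_0+1}^Ta^\top z_t={}&\frac{f_1(z_1)}\lambda-\sum_{t=1}^TDf_{t+1}(z_t)\{\omega_t\xi_t-F(z_t)\}\\&+\frac\lambda2\sum_{t=1}^T\omega_t^2\,D^2f_{t+1}(z_t)[\xi_t,\xi_t]+\mathrm{Rem},\end{aligned} \tag{13}$$
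where $|\mathrm{Rem}|\le CA^2\lambda^2\sum_t\|\xi_t\|^3+CNA\lambda r^2$.

**Step 4: the negligible terms.** By (11) and (7),
$$|f_1(z_1)|/\lambda\le C\lambda^{-1}e^{-\mu\lambda N_0/4}\to0.$$
By (9), (7) and $N\lambda\le\log^3N$,
$$\mathrm{Rem}=O_p(NA^2\lambda^2p^{3/2})+O(\log^3N)=o_p(\sqrt N).$$
The multiplier $\omega_t$ is independent of $\xi_t$ and of the past, and $E\omega_t^2=0$. The second-order sum in (13) is therefore a martingale. By (9) and (12), its second moment is at most $CN(\lambda Ap)^2$. This is $o(N)$, because $\lambda Ap\le\lambda p/r^2$.

**Step 5: the first-order term.** Put $X_t=-\omega_t\{Df_{t+1}(z_t)\xi_t+W_t\psi_t\}$. The first-order term in (13), including its sign, equals
$$\sum_t\omega_tW_t\psi_t+\sum_t(X_t-E_tX_t)-\sum_tDf_{t+1}(z_t)\zeta .$$
The last sum is $o(\sqrt N)$ by (8) and (12). By (9) and the definition of $\psi$,
$$E_t|X_t|^2\le C\big(\|Df_{t+1}(z_t)-a^\top J^{-1}\|+r\big)^2,$$
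which is bounded for every $t$.

Let $J_1=DF(0)$. For $N_0\le t\le T-N_0$, summing a geometric series gives
$$Df_{t+1}(0)=a^\top J_1^{-1}\{I-(I-\lambda J_1)^{T-t}\}.$$
For these $t$, (10)–(12) show that
$$\|Df_{t+1}(z_t)-a^\top J^{-1}\|\le C\big(Ar+A\delta+e^{-\mu\lambda N_0/4}\big)\to0 .$$
At most $2N_0=o(N)$ other indices remain. Hence the martingale $\sum_t(X_t-E_tX_t)$ has second moment $o(N)$, and
$$\sum_{t=N_0+1}^Ta^\top z_t=\sum_{t=1}^T\omega_tW_t\psi_t+o_p(\sqrt N).$$
Take real parts and divide by $T-N_0\sim N$. The $o(N)$ pilot subjects contribute $o_p(\sqrt N)$ to $\sum_{\mathcal F}W\psi$, which completes the proof. ∎

### A.3 Proof of Lemma 2

The $L_8$ norms of $x^\top\beta$ and $e^{x^\top\beta}$ are bounded on $\mathcal B$. For $j=0$ we split $u^\top m$ into $(u^\top x)g(x^\top\beta)$ and $(u^\top x)y$. The first has bounded $L_4$ norm by Hölder's inequality. For the second, the fourth-moment hypothesis on the label is to be read conditionally, as $E(y^4\mid x)\le C$; the unconditional bound $Ey^8\le C$ may be used instead. Either gives $\|(u^\top x)y\|_{L_4}\le C$, and both are automatic for binary labels.

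For $j\ge1$,
$$u^\top D^jm(\beta)[v^j]=(u^\top x)(v^\top x)^jg^{(j)}(x^\top\beta).$$
By Hölder's inequality, its $L_4$ norm is at most $(C\sqrt{j+1})^{j+1}\|g^{(j)}(x^\top\beta)\|_{L_8}$.

For the identity and exponential functions, the last factor is bounded. Since $(j+1)^{(j+1)/2}\le C^jj!$, we may take $A=O(1)$.

The logistic function has modulus at most one on the strip $|\operatorname{Im}z|\le\pi/2$, so $|g^{(j)}|\le j!$ on $\mathbb R$. For $1\le j\le\nu$, the inequality $j+1\le2^j$ gives
$$(C\sqrt{j+1})^{j+1}\le2C^2(2C\sqrt{\nu+1})^{j-1}.$$
We may therefore take $A=O(\sqrt\nu)$.

Finally, for any $M>0$,
$$v^\top J(\beta)v\ge\inf_{|t|\le M}g'(t)\,\big\{c-\|v^\top x\|_{L_4}^2P(|x^\top\beta|>M)^{1/2}\big\}.$$
A large constant $M$ makes the right side bounded away from zero. ∎

### A.4 Proof of Theorem 3

Condition on pilots satisfying Condition 3(a). Write $\|f\|_w^2=E(wf^2)$ and
$$\mathcal R(\gamma)=\|\psi-\gamma^\top\mathbf h\|_w^2,\qquad\tilde{\mathcal R}(\gamma)=\|\tilde\psi-\gamma^\top\tilde{\mathbf h}\|_w^2,\qquad\bar{\mathcal R}=\frac1T\sum_tE\tilde{\mathcal R}(\gamma_t).$$
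Since $\Omega(\gamma_t)\le L$, the average $\bar{\mathcal R}$ is finite. Condition 3(a) and (6) give, for predictable $u$ with $\|u\|\le1$,
$$E_t(u^\top G_t^{(k)})^2\le C\{1+\tilde{\mathcal R}(\gamma_t)\}. \tag{14}$$

Telescoping $\|u_t^{(k)}-u\|^2$ shows that, for every $k$ and $\|u\|\le1$,
$$\sum_t(u^\top G_t^{(k)}-\ell_{tk})\le\frac1{2\alpha_1}+\frac{\alpha_1}2\sum_t\|G_t^{(k)}\|^2 . \tag{15}$$

For real $v$ we have $(1+v+v^2/2)(1-v+v^2/2)\ge1$, and hence
$$v-v^2/2\le\log(1+v+v^2/2)\le v+v^2/2.$$
Apply the upper bound to the total unnormalized weight, through its one-step ratios, and the lower bound to the $k$th weight. This gives
$$\sum_t\Big(\ell_{tk}-\sum_j\pi_{tj}\ell_{tj}\Big)\le\frac{\log K}{\alpha_2}+\frac{\alpha_2}2\sum_t\Big(\ell_{tk}^2+\sum_j\pi_{tj}\ell_{tj}^2\Big). \tag{16}$$

Every $\gamma$ with $\Omega(\gamma)\le L$ is a convex combination of vectors that equal $Lu$ on one block, with $\|u\|\le1$, and vanish elsewhere. Also $\gamma_t^\top G_t=L\sum_j\pi_{tj}\ell_{tj}$. Add (15) and (16), take expectations, and use (14). The result is
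$$\sum_tE\{(\gamma-\gamma_t)^\top G_t\}\le CL\sqrt{N(d+\log K)}\,(1+\bar{\mathcal R}).$$
Since $E_tG_t=-\nabla\tilde{\mathcal R}(\gamma_t)/2$, convexity yields
$$\bar{\mathcal R}\le\tilde{\mathcal R}(\gamma)+o(1)(1+\bar{\mathcal R}).$$
Taking $\gamma=0$ shows that $\bar{\mathcal R}\le C$. Taking $\gamma=\gamma_L$ then gives $\bar{\mathcal R}\le\tilde{\mathcal R}(\gamma_L)+o(1)$.

By (6) and Condition 3(b), $\tilde{\mathcal R}^{1/2}-\mathcal R^{1/2}=o_p(1)$ uniformly on $\{\Omega\le L\}$. Therefore
$$\frac1T\sum_tE\{\mathcal R(\gamma_t)-\mathcal R(\gamma_L)\}\le o_p(1). \tag{17}$$
As $\gamma_L$ minimizes the quadratic $\mathcal R$ over a convex set containing $\gamma_t$,
$$\|(\gamma_t-\gamma_L)^\top\mathbf h\|_w^2\le\mathcal R(\gamma_t)-\mathcal R(\gamma_L).$$
Using Condition 3(b) again, we obtain
$$\frac1T\sum_tE\|\gamma_t^\top\tilde{\mathbf h}-\gamma_L^\top\mathbf h\|_w^2=o_p(1). \tag{18}$$

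Given the pilots, the left side of (18) is the variance of the martingale sum
$$T^{-1/2}\sum_t(W_t-1)(\gamma_t^\top\tilde{\mathbf h}_t-\gamma_L^\top\mathbf h_t).$$
This sum is therefore $o_p(1)$. Since $\|\gamma_L^\top\mathbf h\|_w\le2\|\psi\|_w\le C$, the pilot subjects are again negligible, and Theorem 1 gives (5). Parts (a) and (b) follow from the definition of $\gamma_L$.

In (c), $\phi_{\gamma_L}$ has mean zero, bounded fourth moment, and variance bounded below. Lyapunov's theorem applies to its sum, and Chebyshev's inequality applies to the average of its squares. By (6) and (18), the terms that are squared in $\hat\sigma^2$ differ from $\phi_{\gamma_L}$ by $o_p(1)$ in empirical mean square. This proves (c). ∎

### A.5 Proof of Theorem 4

Put $l=p-1$. Let $x\sim N(\vartheta,I_l)$, $y\sim N(0,1)$ and $s\sim N(0,1)$ be independent. Use $h(\theta;s)=\theta-s$, with the pilot mean as $\tilde\theta$ and $L=1$. Then $\Gamma_0=0$ and Condition 3 holds.

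For a function $f$ chosen below and $\beta=(\beta',\beta_p)$, take
$$m(\beta)=\big(\beta'-x,\ \beta_p-f(\beta')-y\big),\qquad\mathcal B=\{\|\beta\|\le2\},\qquad a=(0,\dots,0,1)^\top.$$
Suppose that $\|\vartheta\|\le1$, and that $f$ and its unit-directional derivatives up to order $\nu$ are bounded by one on the ball of radius 2. Then Condition 1 holds with $\mu=1/2$ and $A=1$. Moreover,
$$a^\top\beta_0=f(\vartheta),\qquad\psi=y+\nabla f(\vartheta)^\top(x-\vartheta).$$

In both constructions below, $\nabla f(\vartheta)\to0$ uniformly over $\mathcal P_N$. If an estimator satisfied (5) along every sequence, subtracting $N^{-1}\sum_{\mathcal F}Wy$ would estimate $f(\vartheta)$ with error $o_p(N^{-1/2})$, uniformly over $\mathcal P_N$. We show that this is impossible.

**(a)** Let $r^2=l/(2N)$. By a volume comparison, the centered ball of radius $r$ in $\mathbb R^l$ contains $2^l$ points with pairwise distances at least $r/2$. Index them as $\vartheta_B$, $B\in\{0,1\}^l$, and let $B$ be uniform. Its bits are independent, so the mutual informations satisfy
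$$\sum_jI(B_j;\text{data})\le I(B;\text{data})\le Nr^2/2=l/4 .$$
Choose $j$ with $I(B_j;\text{data})\le1/4<\log2$. By Fano's inequality, every test of $B_j$ has error probability bounded away from zero.

Let $\chi$ be smooth, with $\chi(0)=1$ and $\chi=0$ on $[1/2,\infty)$. Set
$$f(v)=c_\nu r^\nu\sum_{B:B_j=1}\chi\big(16\|v-\vartheta_B\|^2/r^2\big).$$
The summands have disjoint supports. The derivative bounds therefore hold for a small $c_\nu>0$ that does not depend on the dimension. Also $\nabla f(\vartheta_B)=0$ and $f(\vartheta_B)=c_\nu r^\nu B_j$. Since $\sqrt N r^\nu$ is bounded below, the supposed estimator would recover $B_j$ with vanishing error probability. This is a contradiction.

**(b)** Let $f(v)=\|v\|^2/4$. Compare $\vartheta=0$ with the uniform distribution on $\{-r,r\}^l$, where now $Nr^2=l^{-1/2}$. The $\chi^2$ divergence of the mixture from the null law is
$$\cosh(Nr^2)^l-1\le e^{1/2}-1.$$
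No test can therefore distinguish them consistently. Yet the two values of $f$ differ by $\sqrt l/(4N)$, which is at least a constant multiple of $N^{-1/2}$, while $\|\nabla f(\vartheta)\|\to0$. This is again a contradiction. ∎

### A.6 Proof of Theorem 5

The proof of Theorem 1 uses only two facts about $W_t$: it lies in $[0,1/\varepsilon]$, and it has mean one given the past and $Z_t$. That proof therefore applies unchanged.

The weight functions $w_t=(1-\rho_t)/\rho_t$ and $w$ take values in $[\varepsilon,1/\varepsilon]$. Condition 3(a) thus holds for every $w_t$ with a larger constant. Let $\mathcal R_t$ denote $\mathcal R$ with weight $w_t$. The argument of Section A.4 gives (17) with $\mathcal R_t$ in place of $\mathcal R$.

Put $e=\psi-\gamma_L^\top\mathbf h$ and $g_t=(\gamma_t-\gamma_L)^\top\mathbf h$. Optimality of $\gamma_L$ gives $E_t(weg_t)\le0$. Hence
$$\mathcal R_t(\gamma_t)-\mathcal R_t(\gamma_L)=E_t(w_tg_t^2)-2E_t(w_teg_t)\ge\frac\varepsilon2E_tg_t^2-\frac2\varepsilon E_t\{(w_t-w)^2e^2\}.$$
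We have $\|e\|_{L_4}\le C$ and $|w_t-w|\le|\rho_t-\rho|/\varepsilon^2$. By the Cauchy–Schwarz inequality, the average of the last term tends to zero in mean. Thus (18) holds, with either weight, and
$$\sqrt N(\hat\tau-a^\top\beta_0)=T^{-1/2}\sum_t\{\psi_t+(W_t-1)e_t\}+o_p(1).$$

The summands are martingale differences with bounded fourth moments. Their conditional variances are $E\psi^2+E_t(w_te^2)$, and these average to $\sigma^2(\gamma_L)+o_p(1)$. The martingale central limit theorem gives the normal limit. Chebyshev's inequality for the conditionally centered squares, together with (6) and (18), gives consistency of $\hat\sigma^2$. ∎
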